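# Unequal Batches: The Optimal Ensemble Size for Quantile-of-Means Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantile of Means (QoM) method explores a finite-horizon Markov Decision Process (MDP) without bonuses. It deals samples evenly into $B$ batches and plans with the $\alpha$-quantile of the batch means. Its known guarantee takes $B$ logarithmic in the number of episodes $K$. We ask how many batches are needed, and whether they should be equal. With even dealing, $\alpha$ must be below $1/e$, and the smallest ensemble with near-minimax regret has size $(1+o(1))\log(SH\delta^{-1}\log K)/\mathrm{kl}(\alpha,1/e)$. Here $S$ is the number of states, $H$ the horizon and $\delta$ the failure probability. Uneven dealing is strictly better: over all levels and all data-independent schedules, the smallest size is $(1+o(1))\log_2(SH\delta^{-1}\log\log K)$. The optimal schedule rests on a new inequality. When the number of i.i.d. summands is geometric, the sharp constant $1/e$ in Feige's inequality becomes $1/2$.

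## 1 Introduction

An agent that explores with an ensemble pays for every member in memory and computation. Practical methods use around ten members, however long they train (Osband et al., 2016). Theory asks for many more.

Cassel and Rosenberg (2026) proved that an ensemble alone can deliver minimax regret in tabular MDPs. Their algorithm, VIBE, deals the samples of each state, action and step into $B$ batches in round-robin order. With $A$ actions, they take $\alpha=1/65$ and $B=26\log(5SAHK/\delta)$. These numbers come from an inequality of Feige (2004), and they observe that Feige's conjectured constant $1/e$ would lower $26$ to $5.5$. The conjecture has since been proved (Fu et al., 2026; Nie and Wei, 2026), and $1/e$ cannot be improved.

This leaves open how many batches the method needs, and whether dealing evenly is the best use of them. We answer both questions. The last three rows below hold up to a factor $1+o(1)$, in the sense of Corollary 5.

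| Schedule | Level | Ensemble size |
|---|---|---|
| Round-robin (prior bound) | $1/65$ | $26\log(5SAHK/\delta)$ suffices |
| Round-robin | $\alpha<1/e$ | $\log(SH\delta^{-1}\log K)/\mathrm{kl}(\alpha,1/e)$ is necessary and sufficient |
| Geometric runs (new) | $\alpha<1/2$ | $\log(SH\delta^{-1}\log\log K)/\mathrm{kl}(\alpha,1/2)$ suffices |
| Any | any | $\log_2(SH\delta^{-1}\log\log K)$ is necessary |

The last two rows meet as $\alpha\to0$.

**Contributions.**

1. **Feige's inequality with constant one half.** A batch of geometric size is optimistic with probability at least $1/2$, for every nonnegative distribution. The proof is short and does not use Feige's theorem.
2. **The exact threshold for VIBE.** We determine the critical level and the critical ensemble size of the unmodified algorithm. We also improve the dependence of its leading regret term on $K$ from $\sqrt K\log K$ to $\sqrt{K\log\log K}$.
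3. **A better schedule.** Changing only the order in which batches receive samples improves the leading constant and removes one more logarithm. An ensemble whose size is independent of $K$ then has regret $K^{0.51}$, whereas round-robin has linear regret at every fixed size.
4. **A matching lower bound.** No data-independent schedule, at any quantile level, does better to first order.

The lower bounds concern QoM. They do not restrict algorithms that add bonuses or route samples according to their values. Constants in the regret bounds depend on $\alpha$ and are not optimized.

### 1.1 Related work

**Ensemble size.** Batch ensembles were introduced for bandits by Cassel et al. (2025). Their size is logarithmic in $K$, as is the number of posterior samples used by Tiapkin et al. (2022). For linear ensemble sampling, Janz et al. (2026) show that the size must grow linearly with the dimension. We know of no earlier lower bound on the ensemble size of QoM.

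**Optimism from splitting.** The HulC of Kuchibhotla et al. (2024) builds a confidence interval from about $\log_2(1/\delta)$ batches when the batch estimator is median-unbiased. Lemma 1 supplies the one-sided form of that hypothesis for every nonnegative law. Its proof uses the classical Wiener–Hopf factorization and exponential tilting (Feller, 1971). For Lévy processes with one-sided jumps, the analogous probability has a closed form (Bertoin, 1996, Chapter VII). We are not aware of the discrete inequality in the literature.

**Iterated logarithms.** Union bounds over geometric time windows are standard for bonuses (Jamieson et al., 2014; Dann et al., 2017). Grids with $\log\log K$ stages, and the change of measure showing that they are needed, come from batched bandits (Perchet et al., 2016; Gao et al., 2019). We use both ideas. Our passage from optimism to regret follows Cassel and Rosenberg (2026) and Azar et al. (2017).

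## 2 The QoM Estimator with Unequal Batches

A *schedule* is a sequence $b_1,b_2,\ldots\in[B]$, possibly random but independent of the data. The $n$-th sample goes to batch $b_n$. Let $m_b(n)$ be the size of batch $b$ after $n$ samples. Round-robin cycles through $1,\ldots,B$.

Suppose the samples are i.i.d. and nonnegative with mean $\mu$. A batch of size $m$ *reports* its sum divided by $m+1$, and is *optimistic* if the report is at most $\mu$. For $\alpha\in(0,1]$, the QoM estimate is the $\lceil\alpha B\rceil$-th smallest report, written $q_\alpha(\cdot)$.

The estimate exceeds $\mu$ exactly when fewer than $\alpha B$ batches are optimistic. We therefore define
$$F(p)=\Pr\big(\mathrm{Bin}(B,p)<\alpha B\big).$$
Let $\mathrm{kl}$ be the binary relative entropy. Standard binomial estimates give, for fixed $\alpha$ and $p\in(0,1)$,
$$F(p)=e^{-B\,\mathrm{kl}(\alpha,p)+O(\log 2B)}\ \text{ if }\alpha<p,\qquad \inf_B F(p)>0\ \text{ if }\alpha\ge p. \tag{1}$$

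A batch of fixed size $m$ is optimistic with probability at least $1/e$ (Lemma 9). The worst case is a large loss that occurs with probability just below $1/m$. That distribution is tuned to $m$, and randomizing the size defeats it.

**Lemma 1 (Geometric batches).** *Let $X_1,X_2,\ldots$ be i.i.d. and nonnegative with finite mean $\mu$. Let $N$ be independent of them, with $\Pr(N\ge k)=z^k$ for $k\ge0$ and some $z\in[0,1)$. Then*
$$\Pr\Big(\frac{X_1+\dots+X_N}{N+1}\le\mu\Big)\ge\frac12 .$$

The constant is optimal, by the central limit theorem as $z\to1$.

To analyze round-robin, we need batches to stay optimistic while they grow. The next lemma gives this with no assumption on the distribution.

**Lemma 2 (Short windows).** *There is an absolute constant $C_1$ such that, for every random walk $(T_k)$ with i.i.d. real increments, every $a\in\mathbb R$ and all integers $1\le d\le m$,*
$$\Pr\Big(\max_{m\le k\le m+d}T_k\le a\Big)\ge\min\{\Pr(T_m\le a),\Pr(T_{m+d}\le a)\}-C_1(d/m)^{1/3}.$$

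Both lemmas are proved in Appendix A.

## 3 Setting and Notation

**MDP.** Each episode starts at $s_1$ and lasts $H$ steps. Playing the triple $c=(h,s,a)$ yields a loss $L\ge0$ and a next state $s'\sim P_c$. From every state and step, and under every policy, the total remaining loss is at most $H$ almost surely.

Let $\pi^\star$, $V_h^\star$ and $Q_c^\star$ be the optimal policy and values, and put $V^\star=V_1^\star(s_1)$. An algorithm that plays $\pi^1,\ldots,\pi^K$ has
$$\mathrm{regret}_K=\sum_{k\le K}\big(V_1^{\pi^k}(s_1)-V^\star\big).$$
The minimax regret is $\Omega(\sqrt{H^3SAK})$ (Domingues et al., 2021).

**Variances.** Define
$$\sigma_c^2=\mathrm{Var}_c\big(L+V_{h+1}^\star(s')\big),\qquad \mathbb Q^\star=\sum_h\max_{s,a}\sigma^2_{(h,s,a)},\qquad \mathbb V_\epsilon=\min\{\mathbb Q^\star,HV^\star\}^{1-\epsilon}(\mathbb Q^\star)^\epsilon .$$
Thus $\mathbb V_0$ is the variance term of Cassel and Rosenberg, and $\mathbb V_\epsilon\le H^{2+\epsilon}$.

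**Additional notation.** We assume $K\ge16$ and $\delta\le1/24$, and write
$$\iota=\log(SAH\delta^{-1}\log K),\qquad \kappa=\log(SAHBK/\delta).$$
The letter $C$ denotes constants that depend only on $\alpha$. Each pair $(c,b)$ has a *tape* of i.i.d. samples $(L_i,s_i')$, which batch $b$ of triple $c$ reads in order. The tapes are independent of each other and of the schedule.

## 4 Algorithm and Main Results

**Algorithm 1 (VIBE with a schedule).** All triples use the same schedule. In episode $k$:

1. Set $\hat V_{H+1}^k=0$.
2. For $h=H,\ldots,1$ and each triple $c=(h,s,a)$, with $n$ its number of past visits, set
$$\hat Q_c^{k,b}=\frac1{m_b(n)+1}\sum_{i\le m_b(n)}\big(L_i+\hat V_{h+1}^k(s_i')\big),\qquad \hat V_h^k(s)=\min_a q_\alpha\big(\hat Q_{(h,s,a)}^{k,b},\ b\in[B]\big).$$
3. Play the minimizing actions, with ties going to the lowest-numbered action. Add each new sample to the batch named by the schedule.

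With round-robin, this is the algorithm of Cassel and Rosenberg. The new schedule makes the batch sizes geometric and fills one batch at a time.

**Geometric runs.** The parameters are $\epsilon\in(0,1/2]$ and a number of stages $J\ge1$. Draw independent standard exponential weights $w_1,\ldots,w_B$, and put
$$\bar u=\max\{1,K/(BSA)\},\qquad u_j=\bar u^{\,1-(1+\epsilon)^{-j}}\quad(0\le j\le J).$$
Stage $j\in[J]$ consists of $B$ runs. Run $b$ sends samples to batch $b$ until it holds $\lfloor w_bu_j\rfloor$ of them. The last run of the last stage continues forever.

**Main results.** Write
$$\mathcal R(\epsilon,\Gamma)=\sqrt{\Gamma\,\mathbb V_\epsilon\,HSAK\,(B+\iota)}+\Gamma K^\epsilon H^3S^2AB\kappa^2 .$$

**Theorem 3 (Upper bounds).** *There is an absolute constant $C_0$ such that each of the following holds with probability at least $1-\delta$.*

*(a) Under round-robin, if $C_0SHB^4F(1/e)\log K\le\delta$, then $\mathrm{regret}_K\le C\,\mathcal R(0,1)$.*

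*(b) Under geometric runs, if $4SHBJF(1/2)\le\delta$, then $\mathrm{regret}_K\le C\,\mathcal R\big(\epsilon,K^{(1+\epsilon)^{-J}}\big)$.*

**Theorem 4 (Lower bounds).** *Let $S\ge3$ and $H\ge2$, and fix any $\alpha$ and $B$.*

*(a) Let $J=\lceil54\delta/(SHF(1/e))\rceil$. Under round-robin there is a two-action MDP on which, for each $K$, with probability greater than $\delta$,*
$$\mathrm{regret}_K\ge\frac{K}{(SH)^2(2B)^{45J}}-1 .$$

*(b) Let $J=\lceil48\delta2^B/(SH)\rceil$ and $R\ge1$. If some schedule gives $\Pr(\mathrm{regret}_K\le R)\ge1-\delta$ on every two-action MDP, then*
$$R\ge\frac{\delta}{1200(SHB)^3}\,K^{1/2+2^{-J-2}}.$$

For $B$ fixed, round-robin therefore has linear regret. Geometric runs with $\epsilon=1/4$ and $J\ge4$ have regret exponent $\frac12+\frac12(4/5)^J$, where $J$ can be exponential in $B$. By Theorem 4(b), no schedule approaches the exponent $1/2$ faster than doubly exponentially. The price of geometric runs is the factor $K^\epsilon$ in the lower-order term.

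Call a configuration *near-minimax* if $\mathrm{regret}_K\le\sqrt{H^3SAK}\log K$ with probability at least $1-\delta$ on every MDP with $S$ states, horizon $H$ and at most $A$ actions.

**Corollary 5 (Ensemble size).** *Let $K\to\infty$. The parameters $S\ge3$, $A,H\ge2$ and $\delta$ may vary with $K$, subject to $\log(SAH/\delta)\le\sqrt{\log K}$.*

*(a) Under round-robin with fixed $\alpha<1/e$, the smallest near-minimax ensemble has size*
$$(1+o(1))\,\frac{\log(SH\delta^{-1}\log K)}{\mathrm{kl}(\alpha,1/e)} .$$
*For $\alpha\ge1/e$, no ensemble of size $K^{o(1)}$ is near-minimax.*

*(b) Over all schedules and levels, the smallest near-minimax ensemble has size*
$$(1+o(1))\log_2\big(SH\delta^{-1}\log\log K\big).$$

**Proof.** (a) Put $\Lambda=\log(SH\delta^{-1}\log K)$ and fix $\xi\in(0,1)$. By (1), $B=\lceil(1+\xi)\Lambda/\mathrm{kl}(\alpha,1/e)\rceil$ satisfies the condition of Theorem 3(a) for large $K$. The resulting bound is $o(\sqrt{H^3SAK}\log K)$.

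If instead $B\le(1-\xi)\Lambda/\mathrm{kl}(\alpha,1/e)$, then $J\le1+54e^{-\xi\Lambda/2}\log K$ in Theorem 4(a) for large $K$. Hence $J\log 2B=o(\log K)$, and the regret is $K^{1-o(1)}$. The same holds when $\alpha\ge1/e$ and $B=K^{o(1)}$, because then $J=O(1)$.

(b) In Theorem 3(b) take $\epsilon=1/(4+\log H)$ and $J=\lceil2\epsilon^{-1}\log\log K\rceil$. Then $K^{(1+\epsilon)^{-J}}\le e$, $\mathbb V_\epsilon\le eH^2$ and $K^\epsilon\le K^{1/4}$. By (1), for each fixed $\alpha<1/2$, an ensemble of size $(1+o(1))\log(SH\delta^{-1}\log\log K)/\mathrm{kl}(\alpha,1/2)$ is near-minimax. Finally, $\mathrm{kl}(\alpha,1/2)\to\log2$ as $\alpha\to0$.

Conversely, let $B\le\log_2(SH\delta^{-1}\log\log K)-8$. Then $J\le1+\frac3{16}\log\log K$ in Theorem 4(b), so $K^{2^{-J-2}}\ge\exp((\log K)^{0.8}/8)$. This exceeds every fixed power of $SAHB\delta^{-1}\log K$. ∎

## 5 Schedules as a Tool for Optimism

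Let $\mathcal O$ be the following event. For every triple $c=(h,s,\pi_h^\star(s))$ and every count $n\le K$, the QoM estimate formed from the samples $L_i+V_{h+1}^\star(s_i')$ is at most their mean $V_h^\star(s)$.

The backup in Algorithm 1 is monotone in $\hat V_{h+1}^k$. As in Cassel and Rosenberg (2026), backward induction therefore gives
$$0\le\hat V_h^k\le V_h^\star\quad\text{for all }k,h,\text{ on }\mathcal O. \tag{2}$$

**Lemma 6 (Optimism).** *Under either condition of Theorem 3, $\Pr(\mathcal O)\ge1-\delta/2$.*

**Proof.** We bound the failure probability for one triple and multiply by $SH$.

*Round-robin.* By Lemma 9, each count $n<B^4$ fails with probability at most $F(1/e)$.

For larger counts, put $a_0=B^3$ and $a_{i+1}=a_i+\lfloor a_i/B^3\rfloor$. At any count, all batch sizes lie in $\{\lfloor n/B\rfloor,\lfloor n/B\rfloor+1\}$, hence in one window $[a_i,a_{i+1}]$. Since $a_{i+1}\ge(1+1/(2B^3))a_i$, only $O(B^3\log K)$ windows occur.

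Apply Lemma 2 to the centered walk of a batch, with $a$ equal to the mean, and use Lemma 9 at the two endpoints. Each batch is optimistic throughout the window with probability at least $p=\max\{0,1/e-C_1/B\}$, independently of the others. Comparing binomial point masses gives
$$F(p)\le(1+2C_1/B)^BF(1/e)\le e^{2C_1}F(1/e).$$
The total failure probability is $O(B^4F(1/e)\log K)$, as required.

*Geometric runs.* During run $b$ of stage $j$, every other batch $b'$ has constant size. That size is $\lfloor w_{b'}u_j\rfloor$, $\lfloor w_{b'}u_{j-1}\rfloor$ or $0$, according to $b'$ and $j$. These sizes are independent and geometric.

By Lemma 1, the $B-1$ resting batches are independently optimistic with probability at least $1/2$. A failure at any count in the run thus has probability at most
$$\Pr\big(\mathrm{Bin}(B-1,1/2)<\alpha B\big)\le2F(1/2).$$
There are $BJ$ runs. ∎

## 6 Regret Analysis

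Once optimism holds, we only need most batches to be large enough. Put
$$\bar n=\frac K{SA},\qquad \beta(n)=\frac1{\bar n}+\frac{\bar n^\epsilon}{(n+1)^{1+\epsilon}} .$$
Call a realized schedule *$(\epsilon,\Gamma)$-filling* if, for each $n\le K$, all but at most $\alpha B/2$ batches satisfy
$$\frac1{m_b(n)+1}\le\Gamma B\beta(n). \tag{3}$$
We may assume $K\ge BSA$, since otherwise the regret is at most $HBSA$.

**Lemma 7 (Batch sizes).** *Round-robin is $(0,1)$-filling. Geometric runs are $(\epsilon,CK^{(1+\epsilon)^{-J}})$-filling with probability at least $1-2^{-B}$.*

**Lemma 8 (Regret).** *Fix $\epsilon\in[0,1/2]$ and $\Gamma\ge1$. Outside an event of probability $\delta/4$, if $\mathcal O$ holds and the schedule is $(\epsilon,\Gamma)$-filling, then $\mathrm{regret}_K\le C\,\mathcal R(\epsilon,\Gamma)$.*

Theorem 3 follows from Lemmas 6–8 by a union bound. For part (b), note that $2^{-B}\le F(1/2)\le\delta/4$.

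### 6.1 Proof of Lemma 7 (Batch Sizes)

Under round-robin, $m_b(n)+1\ge(n+1)/B$.

For geometric runs, let $W=8^{2/\alpha}$. A Chernoff bound gives $\Pr(\sum_bw_b>WB)\le(2e^{-W/2})^B$. A union bound over subsets shows that more than $\alpha B/2$ weights fall below $1/W$ with probability at most $(2W^{-\alpha/2})^B$. These probabilities sum to at most $2^{-B}$. Suppose neither event occurs.

Let $j$ be the number of stages whose size targets have all been met at count $n$. Every batch with $w_b\ge1/W$ has $m_b(n)+1\ge u_j/W$. If $j<J$, then $n+1\le WBu_{j+1}$, so
$$\frac1{u_j}=\frac{\bar u^\epsilon}{u_{j+1}^{1+\epsilon}}\le W^2B\,\frac{\bar n^\epsilon}{(n+1)^{1+\epsilon}} .$$
If $j=J$, then $1/u_J\le K^{(1+\epsilon)^{-J}}B/\bar n$. Both cases give (3). ∎

### 6.2 Proof of Lemma 8 (Regret)

**Concentration.** Put $x=\frac2\alpha(1+3\iota/B)$. For a power of two $u\le K+1$, call the tape $(c,b)$ *$u$-accurate* if
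$$\frac1{m+1}\sum_{i\le m}\big(L_i+V_{h+1}^\star(s_i')\big)\ge Q_c^\star-2\sigma_c\sqrt{x/u}-2Hx/u\qquad\text{whenever }m+1\ge u .$$
Apply Lemma 11 with $\lambda=\min\{1/H,\sqrt{x/(u\sigma_c^2)}\}$. It shows that each tape is inaccurate with probability at most $e^{-x}$.

By independence, at least $\alpha B/2$ tapes of $c$ are inaccurate with probability at most $2^Be^{-\alpha Bx/2}\le e^{-3\iota}$. With probability at least $1-\delta/16$, this happens for no pair $(c,u)$.

Next, apply Lemma 11 with $\lambda=1/H$ and take a union bound. With probability at least $1-\delta/16$, for all tapes, all states $s'$ and all $m$,
$$\#\{i\le m:s_i'=s'\}\le(1+1/H)\,mP_c(s')+3H\kappa . \tag{4}$$

**One episode.** Let $\Delta_h=V_h^\star-\hat V_h^k$, which lies in $[0,H]$ by (2). Consider $c=(h,s,\pi_h^k(s))$ with count $n$. Let $u$ be the largest power of two that is at most $m_b(n)+1$ for all batches satisfying (3). Then $1/u\le2\Gamma B\beta(n)$.

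Fewer than $\alpha B$ batches violate (3) or are not $u$-accurate. For each remaining batch, accuracy and (4) give
$$\hat Q_c^{k,b}\ge Q_c^\star-(1+1/H)P_c\Delta_{h+1}-e_c(n),$$
where
$$e_c(n)=\min\Big\{H,\ C\sigma_c\sqrt{\Gamma(B+\iota)\beta(n)}+C\Gamma H^2SB\kappa\,\beta(n)\Big\}.$$
The cap at $H$ is valid because $\hat Q_c^{k,b}\ge0$. The quantile obeys the same lower bound, so
$$\big(Q_c^\star-V_h^\star(s)\big)+\Delta_h(s)\le e_c(n)+(1+1/H)P_c\Delta_{h+1}.$$

Let $\mathbb E_k$ be the expectation over episode $k$ given the past and the schedule. Let $c_h$ be the triple played at step $h$, and $n_h$ its count. Multiply the last display by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. The $\Delta$ terms telescope in expectation, giving
$$V_1^{\pi^k}(s_1)-V^\star=\mathbb E_k\sum_h\big(Q_{c_h}^\star-V_h^\star(s_h)\big)\le3\,\mathbb E_k\sum_he_{c_h}(n_h).$$

We also have $Q_c^\star\ge V_h^\star(s)$ and $(L+V_{h+1}^\star(s'))^2\le V_{h+1}^\star(s')^2+2HL$. A second telescoping sum therefore gives
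$$\mathbb E_k\sum_h\sigma_{c_h}^2\le2HV_1^{\pi^k}(s_1).$$

**Summing over episodes.** Let $N_c$ be the final count of $c$, and let $\mathcal V=\sum_cN_c\sigma_c^2\le K\mathbb Q^\star$. By the last part of Lemma 11, outside an event of probability $\delta/8$,
$$\mathrm{regret}_K\le6\sum_c\sum_{n<N_c}e_c(n)+CH^2\kappa,\qquad \mathcal V\le4H(KV^\star+\mathrm{regret}_K)+CH^3\kappa . \tag{5}$$

Direct summation gives
$$\sum_c\sum_{n<N_c}\beta(n)\le CHSAK^\epsilon\kappa,\qquad \sum_{n<N}\sqrt{\beta(n)}\le\frac N{\sqrt{\bar n}}+4\sqrt{N^{1-\epsilon}\bar n^\epsilon}.$$
Since $\sum_cN_c=HK$ and $\sum_c\bar n\sigma_c^2\le K\mathbb Q^\star$, the Cauchy–Schwarz and Hölder inequalities yield
$$\sum_c\sigma_c\sum_{n<N_c}\sqrt{\beta(n)}\le5\sqrt{HSA\,\mathcal V^{1-\epsilon}(K\mathbb Q^\star)^\epsilon}.$$
The two bounds on $\mathcal V$, together with $\mathbb Q^\star\le H^3$, imply
$$\mathcal V^{1-\epsilon}(K\mathbb Q^\star)^\epsilon\le CK\mathbb V_\epsilon+CK^\epsilon\big(H\,\mathrm{regret}_K+H^3\kappa\big).$$
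Substituting into (5) and applying AM–GM gives $\mathrm{regret}_K\le C\mathcal R(\epsilon,\Gamma)+\frac12\mathrm{regret}_K$. ∎

## 7 Lower Bounds

Both parts of Theorem 4 use the same transitions. There is a waiting state $s_1$, an absorbing state, and $S-2$ other states. At step $h<H$, under either action, the waiting state moves with probability $1/(H-h)$ to a uniformly chosen one of the other states. Otherwise it stays. The other states lead to the absorbing state, and only they incur losses.

Each episode thus visits one of $G=(S-2)(H-1)\ge SH/6$ state–step pairs, chosen uniformly. We call these pairs *tests*. At each test, action 1 is *safe*, with a constant loss $\theta$, and action 2 is *risky*. We use three facts.

- The safe estimate is nondecreasing in its count and always below $\theta$.
- If the two mean losses differ by $\gamma$, each play of the worse action adds at least $\gamma/G$ to the regret.
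- The sequence of visited tests is independent of their tapes and of the schedule. A test selected using only those is visited at least $\lfloor K/G\rfloor$ times with probability at least $1/2$.

### 7.1 Proof of Theorem 4(a) (Round-Robin)

We superpose $J$ copies of the worst case for Feige's inequality, each tuned to a different batch size. Put $\eta=1/(10B)$ and $\rho=1600B^3$. For $j\in[J]$, let
$$m_j=\rho^{3j},\qquad x_j=\tfrac12\rho^{2(j-J)},\qquad p_j=(1-\eta)/m_j .$$
The risky loss is $\sum_jx_j\zeta_j\le1$, with independent $\zeta_j\sim\mathrm{Bernoulli}(p_j)$. Let $\mu$ be its mean. Set $\theta=\mu+\gamma$, where $\gamma=x_J/(\rho m_J)$.

The ratio $x_j/m_j$ shrinks by a factor $\rho$ from one scale to the next. Hence
$$m_j\sum_{i>j}p_ix_i+\mu+(m_j+1)\gamma\le6x_j/\rho\le\eta x_j/2 .$$
It follows that a batch of size $m_j$ reports at least $\theta$ if both of these hold:

1. Some sample in it has $\zeta_j=1$.
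2. The scales $i<j$ contribute to its sum at least their expectation minus $\eta x_j/2$.

The ratio $x_j^2/m_j$ grows by a factor $\rho$, so the contribution in condition 2 has variance at most $2x_j^2/\rho$. By Chebyshev's inequality, condition 2 holds for all $B$ batches with probability at least $1-8B/(\rho\eta^2)=1/2$.

Let $E_{g,j}$ be the event that fewer than $\alpha B$ batches of test $g$ violate condition 1 at size $m_j$. These $GJ$ events are independent. A batch violates condition 1 with probability at most $e^{\eta-1}$. Comparing binomial point masses,
$$\Pr(E_{g,j})\ge F(e^{\eta-1})\ge(1-\eta)^BF(1/e)\ge0.9F(1/e).$$
By the choice of $J$, some $E_{g,j}$ occurs with probability at least $1-e^{-8\delta}>4\delta$.

Select the first such $g$, and then the largest such $j$. This selection is independent of the scales below $j$ at test $g$. With conditional probability at least $1/4$, condition 2 holds for all its batches and $g$ is visited at least $\lfloor K/G\rfloor$ times.

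In that case the risky estimate at count $Bm_j$ is at least $\theta$, so the risky action is played at most $Bm_J$ times. Therefore
$$\mathrm{regret}_K\ge\gamma\big(\lfloor K/G\rfloor-Bm_J\big)/G\ge\gamma K/G^2-1 .$$
Finally, $\gamma=\frac12\rho^{-3J-1}\ge(2B)^{-45J}$. ∎

### 7.2 Proof of Theorem 4(b) (Every Schedule)

Low regret forces the algorithm to be ready to abandon a bad action at $J$ separated counts. We show that each such occasion makes it abandon a good action with probability of order $2^{-B}$.

Let $\theta=1/2$, let the risky losses be $\mathrm{Bernoulli}(p)$, and write $\Pr_p$ for the resulting law. Put $k_0=\lfloor K/(2G)\rfloor$. Let $t<1/2$ be the safe estimate at count $k_0$, which depends only on the schedule. Call a risky batch *low* if it reports less than $t$. For a given test, let $\nu$ be the first count at which fewer than $\alpha B$ risky batches are low. Equivalently, $\nu$ is the first count at which the risky estimate is at least $t$.

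**Consequences of low regret.** Consider a test visited at least $2k_0$ times. If $\nu>n$ and $n\le k_0$, the safe count cannot pass $k_0$ before the risky count reaches $n$. So the risky action is played at least $n$ times. If $\nu\le k_0$, the risky count cannot pass $\nu$ before the safe count reaches $k_0$. So the safe action is played at least $k_0$ times. The assumed regret bound therefore implies
$$\Pr\nolimits_{1/2+\gamma}(\nu>n)\le2\delta\qquad\text{if }GR/\gamma<n\le k_0, \tag{6}$$
$$\Pr\nolimits_{1/2-\gamma}(\text{some test has }\nu\le k_0)\le2\delta\qquad\text{if }GR/\gamma<k_0 . \tag{7}$$
We also use Pinsker's inequality. If an event depends on the schedule and $N$ fixed tape entries, moving $p$ from $1/2$ to $1/2\pm\gamma$ changes its probability by at most $\gamma\sqrt{2N}$.

Put $Y=300GB^{3/2}R$, $n_0=1$ and $n_{j+1}=\lfloor Y\sqrt{n_j}\rfloor$. This sequence is nondecreasing, and $n_J\le Y^{2-2^{1-J}}$. Let $\gamma_\ast=\delta/\sqrt{8GBn_J}$. Suppose, for a contradiction, that
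$$k_0>\max\{n_J,\ GR/\gamma_\ast\}. \tag{8}$$

**One occasion.** Fix a test and $0\le j<J$. Let $Z_m^b$ be the number of ones minus the number of zeros among the first $m$ entries of risky tape $b$. If $Z_m^b\ge1$, the batch reports at least $1/2$ and is not low. Define
$$\tau_b=\min\{m\ge n_j:Z_m^b\ge1\}.$$
Let $\nu_j$ be the first count at which fewer than $\alpha B$ batches $b$ are both low and of size less than $\tau_b$. Then $\nu_j\le\nu$.

Under $\Pr_{1/2}$, condition on the schedule and on each tape up to its stopping time $\tau_b$. This determines $\nu_j$ and the event $\{\nu>n_j\}$. Suppose $\nu_j$ is finite. At that count, each batch of size at least $\tau_b$ has $Z^b\ge Z_{\tau_b}^b\ge1$ with probability at least $1/2$, independently, by symmetry. If all of them do, then $\nu=\nu_j$. Writing $\omega$ for the schedule, we obtain
$$\Pr\nolimits_{1/2}(n_j<\nu\le n_{j+1}\mid\omega)\ge2^{-B}\Pr\nolimits_{1/2}(\nu_j\le n_{j+1},\ \nu>n_j\mid\omega). \tag{9}$$

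Next we show that $\nu_j\le n_{j+1}$ is likely. Let $E$ be the event that $\tau_b\le401B^2n_j$ for all $b$. By the reflection principle, a simple random walk from $0$ stays below $a\ge1$ for $N$ steps with probability at most $a/\sqrt N$. Hence
$$\Pr\nolimits_{1/2}(E^c)\le B\,\frac{\mathbb E|Z_{n_j}^1|+1}{20B\sqrt{n_j}}\le\frac1{10}.$$

The event $E\cap\{\nu_j>n_{j+1}\}$ depends on the schedule and $401B^3n_j$ tape entries, and it implies $\nu>n_{j+1}$. Take $\gamma=1/(10\sqrt{802B^3n_j})$, so that $GR/\gamma<n_{j+1}\le k_0$. By (6) and Pinsker's inequality, this event has $\Pr_{1/2}$-probability at most $2\delta+1/10$. Consequently,
$$\Pr\nolimits_{1/2}(\nu_j\le n_{j+1})\ge1/2 . \tag{10}$$

**All occasions and all tests.** Let $f(\omega)=\Pr_{1/2}(\nu\le n_J\mid\omega)$. Let $a(\omega)\in[0,1]$ be the average over $j<J$ of $\Pr_{1/2}(\nu_j\le n_{j+1}\mid\omega)$, and put $y=J2^{-B}$. Summing (9) gives $f\ge y(a-f)$, so $f\ge ay/(1+y)$.

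The tests have independent tapes given $\omega$, and $\mathbb Ea\ge1/2$ by (10). Using concavity and $Gy\ge8\delta$,
$$\Pr\nolimits_{1/2}(\text{some test has }\nu\le n_J)=\mathbb E\big[1-(1-f)^G\big]\ge\tfrac12\big(1-(1+y)^{-G}\big)\ge\frac{Gy}{2(1+Gy)}\ge3\delta .$$
This event depends on the schedule and $GBn_J$ tape entries. Its probability under $\Pr_{1/2-\gamma_\ast}$ is therefore at least $5\delta/2$, contradicting (7).

So (8) fails, and $k_0\le\sqrt G\,Y^{2-2^{-J}}/\delta$. Since $K<2G(k_0+1)$, we get
$$Y^{2-2^{-J}}\ge\frac{\delta K}{4G^{3/2}}.$$
The theorem follows from the definition of $Y$ and from $\frac12+2^{-J-2}\le1/(2-2^{-J})\le1$. ∎

## A Additional Proofs

### A.1 Proof of Lemma 1 (Geometric Batches)

The claim is trivial if $z=0$ or $X_1$ is constant. Otherwise, scale so that $\mu=1$, and put
$$T_k=\sum_{i\le k}(X_i-1),\qquad M=\max_{0\le k\le N}T_k,\qquad D=M-T_N .$$
We must show that $\Pr(D\ge M-1)\ge1/2$.

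**Factorization.** Split the path at the first time it attains its maximum. For bounded $f$ and $g$,
$$\mathbb E[f(M)g(D)]=(1-z)\Big(\sum_{i\ge0}z^i\,\mathbb E\big[f(T_i);\ T_i>T_k\ \forall k<i\big]\Big)\Big(\sum_{j\ge0}z^j\,\mathbb E\big[g(-T_j);\ T_k\le0\ \forall k\le j\big]\Big).$$
So $M$ and $D$ are independent. Reversing the increments shows that $D$ has the law of $-\min_{k\le N}T_k$.

**The tail of $D$.** The function $\lambda\mapsto\mathbb Ee^{\lambda(1-X_1)}$ is finite and strictly convex on $[0,\infty)$. It has value $1$ and slope $0$ at the origin, and it tends to infinity. Choose $\lambda>0$ with $z\,\mathbb Ee^{\lambda(1-X_1)}=1$.

Let $\tilde{\mathbb E}$ refer to the law under which each $X_i$ is reweighted by $ze^{\lambda(1-X_i)}$. Under this law the walk has negative drift. For $x>0$, let $\tau$ be the first time at which $T_k\le-x$. Then
$$\Pr(D\ge x)=\mathbb E[z^\tau;\ \tau<\infty]=\tilde{\mathbb E}\,e^{\lambda T_\tau}.$$
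The increments are at least $-1$, so $-x-1\le T_\tau\le-x$. Therefore
$$e^{-\lambda(x+1)}\le\Pr(D\ge x)\le e^{-\lambda x}. \tag{11}$$
The lower bound also holds trivially for $x\in[-1,0]$. Since $\mathbb ET_N=0$, the upper bound gives $\mathbb EM=\mathbb ED\le1/\lambda$.

**The Laplace transform of $M$.** Let $r=\Pr(M>0)<1$. Let $U$ be the first positive value of the walk, conditioned on $M>0$. Because $N$ is memoryless, given $M>0$ the variable $M$ has the law of $U+M'$, where $M'$ is an independent copy of $M$. Hence $\mathbb EM=r\,\mathbb EU/(1-r)$, and
$$\mathbb Ee^{-\lambda M}=\frac{1-r}{1-r\,\mathbb Ee^{-\lambda U}}\ge\frac{1-r}{1-r+r\lambda\,\mathbb EU}=\frac1{1+\lambda\,\mathbb EM}\ge\frac12 .$$
By independence and (11), $\Pr(D\ge M-1)\ge\mathbb Ee^{-\lambda M}\ge1/2$. ∎

### A.2 Proof of Lemma 2 (Short Windows)

Let $\xi,\xi'$ be independent increments, and put $\eta=(d/m)^{1/3}$. The function
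$$g(w)=\mathbb E\min\{(\xi-\xi')^2/w^2,1\}$$
is continuous and nonincreasing on $(0,\infty)$, with limits $\Pr(\xi\ne\xi')$ at zero and $0$ at infinity.

Suppose first that $\Pr(\xi\ne\xi')\le\eta/d$. Then some $x_0$ has $\Pr(\xi\ne x_0)\le\eta/d$. With probability at least $1-\eta$, all increments in the window equal $x_0$. The maximum is then attained at an endpoint determined by the sign of $x_0$, and the claim follows.

Otherwise, choose $w$ with $g(w)=\eta/d$. By Fubini's theorem, some $x_0$ satisfies $\mathbb E\min\{(\xi-x_0)^2/w^2,1\}\le\eta/d$. Clip each increment to $[x_0-w,x_0+w]$, and let $v$ be the clipped mean. Clipping changes an increment with probability at most $\eta/d$, and the clipped variance is at most $w^2\eta/d$. By Kolmogorov's maximal inequality, with probability at least $1-2\eta$,
$$|T_k-T_m-(k-m)v|\le w\qquad\text{for all }m\le k\le m+d .$$

Let $k_\ast=m$ if $v\le0$, and $k_\ast=m+d$ otherwise. On the event above, the maximum over the window is at most $T_{k_\ast}+2w$. Lemma 10 gives
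$$\Pr(a-2w<T_{k_\ast}\le a)\le2C_2/\sqrt{m\,g(w)}=2C_2\eta .$$
So the maximum is at most $a$ with probability at least $\Pr(T_{k_\ast}\le a)-(2+2C_2)\eta$. ∎

### A.3 Existing Results

**Lemma 9 (Feige's conjecture; Fu et al., 2026; Nie and Wei, 2026).** *If $X_1,\ldots,X_m$ are independent and nonnegative, each with mean $1$, then $\Pr(\sum_iX_i<m+1)\ge1/e$.*

This result is used only for the round-robin upper bound.

**Lemma 10 (Esseen, 1968; see Petrov, 1995, Chapter 2).** *There is an absolute constant $C_2$ such that every random walk with i.i.d. increments satisfies, with $g$ as in Appendix A.2,*
$$\sup_x\Pr(x\le T_k\le x+w)\le C_2/\sqrt{k\,g(w)} .$$

**Lemma 11 (Freedman-type inequality; see Beygelzimer et al., 2011).** *Let $Y_i\le R$ be martingale differences, and let $0<\lambda\le1/R$. With probability at least $1-e^{-x}$, for all $m$,*
$$\sum_{i\le m}Y_i\le\lambda\sum_{i\le m}\mathbb E[Y_i^2\mid\mathcal F_{i-1}]+x/\lambda .$$
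*In particular, for adapted variables in $[0,R]$, their sum is at most twice the sum of their conditional means plus $4Rx$, with probability at least $1-e^{-x}$. The same holds with the two sums exchanged.*

Uniformity in $m$ follows from Ville's inequality applied to the usual exponential supermartingale. The last two statements are the case $\lambda=1/(2R)$.
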